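\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{On the Exact Cost of Correlation for Order Statistics with Applications to Markov Chain Tests, Permutation Tests, and Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A statistic exceeds the $j$th largest of $B$ independent copies of itself with probability at most $\alpha=j/(B+1)$. Now let the copies be generated from the data, so that each has the right distribution but is correlated with the data. How large can the probability become? Suppose the data $Z$ and a copy $Z'$ are exchangeable and every correlation $\mathrm{Corr}(f(Z),f(Z'))$ lies in $[-\lambda_-,\lambda_+]$. We give a bound that holds for all $B$ and, whenever it is at most $1/2$, is the exact worst case over all distributions, statistics and $B$. It equals $(2\alpha+\lambda_-)/(1+\lambda_-)$ if $\lambda_+\ge2\alpha$, and otherwise solves an explicit equation involving arctangents. It contains Hoffman's ratio bound and the recent factor-of-two guarantee of Barber and Ramdas, and it improves the latter precisely when $\lambda_+<2\alpha$. For large $B$ and small maximal correlation $\lambda$, the worst excess over $\alpha$ has order $\min\{\lambda B^{1/4},\lambda^{2/3}\}$, and we find the constant in both regimes. Without exchangeability, the worst excess for any fixed $B$ is asymptotic to $\pi^{-1}\lambda\log(1/\lambda)$.
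\end{abstract}

\section{Introduction and Motivation}
Let $W,W_1,\ldots,W_B$ be independent and identically distributed (IID) real random variables, and let $W_{(1)}\le\cdots\le W_{(B)}$ be the ordered values of the last $B$. Whatever the common law,
\begin{equation}\label{eq:iid}
\PP\bigl(W>W_{(B+1-j)}\bigr)\le\frac{j}{B+1},\qquad 1\le j\le B.
\end{equation}
\citet{PK} show that bootstrap, subsampling, permutation tests and conformal prediction all rest on approximate versions of \eqref{eq:iid}. In their main setting, which goes back to \citet{Hall}, $W=\psi(Z)$ is a function of the data and the replicates $W_b$ are IID given $Z$. They bound the error in \eqref{eq:iid} by a Kolmogorov distance between the conditional $p$-value and a uniform variable. Under arbitrary dependence they use a total variation distance. Their motivating example is $B=1$, where approximate independence should make $\PP(W\le W_1)$ close to $1/2$.

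We ask what the error is when approximate independence is measured by correlation. Suppose $W_b=\psi(Z_b)$, where each $Z_b$ is generated from $Z$ and has the same marginal law as $Z$. Dependence is then the only source of error. If no function of $Z$ has correlation greater than $\lambda$ with a function of $Z_b$, how badly can \eqref{eq:iid} fail?

The smallest such $\lambda$ is the maximal correlation \citep{Renyi}. It does not depend on $\psi$, and for a reversible Markov chain it is read off from the spectrum. It can also be small when total variation is uninformative. For example, let $Z,N$ be independent $N(0,I_d)$ vectors and put
\begin{equation}\label{eq:gauss}
Z'=\rho Z+\sqrt{1-\rho^2}\,N,\qquad 0<\rho<1.
\end{equation}
The maximal correlation is $\rho$ in every dimension. The total variation distance of $(Z,Z')$ from independence tends to one as $d\to\infty$, because $\langle Z,Z'\rangle/d\to\rho$.

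The closest earlier work is \citet{BR}, who study this sampling scheme as a Monte Carlo test. They prove that its level is at most $2\alpha$, for every $B$, if $Z$ and $Z'$ are conditionally IID given a latent variable. The case $B=\infty$ goes back to \citet{Rusch} and \citet{Meng}. They also prove the bound $\alpha+\sqrt{2\epsilon}$ when $(Z,Z')$ is within total variation distance $\epsilon$ of independence. In example \eqref{eq:gauss} with $d$ large, these two bounds give $2\alpha$ however small $\rho$ is. Other approaches change the sampling scheme: \citet{BC} restore exact validity through a random intermediate state, and \citet{CFP} use a single trajectory.

\subsection{Contributions}
\begin{enumerate}[leftmargin=*]
\item When $(Z,Z')$ is exchangeable, we find the worst case of \eqref{eq:iid} in terms of the two ends of the spectrum (Theorem~\ref{thm:exact}). The bound is non-asymptotic, holds for every $B$, and cannot be improved as a bound uniform in $B$ wherever it is at most $1/2$. We exhibit the least favourable pair.
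\item We determine how the worst case depends on $B$ (Theorem~\ref{thm:finite}). It grows like $B^{1/4}$ and levels off when $B$ reaches order $\lambda^{-4/3}$.
\item We find the cost of dropping exchangeability (Theorem~\ref{thm:nonrev}). It is a logarithmic factor for fixed $B$, and nothing to first order for $B=\infty$. The case $B=1$ gives an asymptotically sharp answer to the motivating example above.
\end{enumerate}

\paragraph{Organization.} Section~\ref{sec:master} states the three theorems. Section~\ref{sec:app} applies them to Markov chain tests, to permutation tests without a group, and to regular graphs. Section~\ref{sec:disc} lists what remains open. The proofs are in the appendix.

\section{Master theorems}\label{sec:master}
Let $Z,Z'$ be identically distributed random elements of a standard Borel space. Given $Z$, draw $Z_1,\ldots,Z_B$ independently from the conditional law of $Z'$. For a measurable real function $\psi$, put $W=\psi(Z)$, $W_b=\psi(Z_b)$ and
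\[
p_B=\frac{1+\#\{b:W_b\ge W\}}{B+1},\qquad p_\infty=\PP(W_1\ge W\mid Z).
\]
The event in \eqref{eq:iid} is $\{p_B\le j/(B+1)\}$. Ties are allowed throughout.

We consider two classes of pairs. The class $\mathcal A(\lambda)$ consists of those with
\[
|\Cov(f(Z),g(Z'))|\le\lambda\sqrt{\Var f(Z)\,\Var g(Z')}\quad\text{for all square integrable }f,g.
\]
For $\lambda_-,\lambda_+\in[0,1]$, the class $\mathcal R(\lambda_-,\lambda_+)$ consists of the exchangeable pairs with
\[
-\lambda_-\Var f(Z)\le\Cov(f(Z),f(Z'))\le\lambda_+\Var f(Z)\quad\text{for all square integrable }f.
\]
Such a pair is one step of a stationary reversible chain whose spectrum on mean-zero functions lies in $[-\lambda_-,\lambda_+]$. The exchangeable members of $\mathcal A(\lambda)$ form $\mathcal R(\lambda,\lambda)$. The full vector $(Z,Z_1,\ldots,Z_B)$ is usually not exchangeable.

For $0<\beta<s<1$ define
\begin{equation}\label{eq:energy}
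\mathcal E(\beta,s)=\min_{c>0}\left\{s-\beta+\frac{(s-\beta)^2+c^2}{1-s}+c\left(\arctan\frac c\beta+\arctan\frac c{s-\beta}-\frac\pi2\right)\right\}.
\end{equation}
For $\lambda_-+\lambda_+>0$ and $\alpha\in[0,1]$, set
\begin{equation}\label{eq:L}
L(\alpha)=\begin{cases}
\dfrac{2\alpha+\lambda_-}{1+\lambda_-}&\text{if }\alpha\le\lambda_+/2,\\[2ex]
\text{the root }s\in(\beta,1)\text{ of }\mathcal E(\beta,s)=\kappa&\text{if }\lambda_+/2<\alpha<1-\lambda_+/2,\\[1ex]
1&\text{if }\alpha\ge1-\lambda_+/2,
\end{cases}
\end{equation}
where
\[
\beta=\frac{\alpha-\lambda_+/2}{1-\lambda_+},\qquad\kappa=\frac{\lambda_++\lambda_-}{1-\lambda_+}.
\]
If $\lambda_-=\lambda_+=0$, the pair is independent and we set $L(\alpha)=\alpha$.

\begin{theorem}\label{thm:exact}
Suppose $(Z,Z')\in\mathcal R(\lambda_-,\lambda_+)$. For every $\psi$, every $B\in\{1,2,\ldots,\infty\}$ and every $\alpha\in[0,1]$,
\[
\PP(p_B\le\alpha)\le L(\alpha).
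\]
If $\alpha>0$ and $L(\alpha)\le1/2$, the supremum of the left side over all such pairs and all $\psi$ equals $L(\alpha)$ for $B=\infty$, and converges to $L(\alpha)$ as $B\to\infty$.
\end{theorem}

Theorem~\ref{thm:exact} is proved in Section~\ref{app:exact}. The proof tests the pair against an operator with exactly one positive eigenvalue, and the corresponding eigenfunction produces the least favourable pair. Table~\ref{tab} gives some values of $L$. The next proposition, proved in Section~\ref{app:L}, describes its shape.

\begin{table}[h]
\centering
\begin{tabular}{l|cccc}
$\lambda_+$&$0.001$&$0.01$&$0.05$&$0.1$\\\hline
$\lambda_-=0$&$0.053$&$0.064$&$0.087$&$0.100$\\
$\lambda_-=\lambda_+$&$0.055$&$0.076$&$0.133$&$0.182$
\end{tabular}
\caption{The worst-case level $L(0.05)$, rounded to three decimals.}\label{tab}
\end{table}

\begin{prop}\label{prop:L}
Let $\bar\lambda=(\lambda_-+\lambda_+)/2>0$.
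\begin{enumerate}[label=(\roman*)]
\item The root in \eqref{eq:L} exists and is unique. The function $L$ is continuous, nondecreasing and concave. For $\alpha>\lambda_+/2$ we have $L(\alpha)<(2\alpha+\lambda_-)/(1+\lambda_-)$.
\item If $\bar\lambda\to0$ and $\alpha$ stays in a compact subset of $(0,1)$, then
\[
L(\alpha)-\alpha\sim\bigl(3\alpha(1-\alpha)\bar\lambda^2\bigr)^{1/3}.
\]
\end{enumerate}
\end{prop}

If $Z,Z'$ are conditionally IID given $Y$, then $\Cov(f(Z),f(Z'))=\Var\EE[f(Z)\mid Y]\ge0$. We may therefore take $\lambda_-=0$, and Theorem~\ref{thm:exact} contains the bound $2\alpha$ of \citet[Theorem~1]{BR}. It also locates a threshold. Within $\mathcal R(0,\lambda_+)$, and for $0<\alpha\le1/4$, the factor two is sharp if and only if $\lambda_+\ge2\alpha$.

\begin{remark}[The least favourable pair]
Suppose $\lambda_+<2\alpha$ and $s=L(\alpha)\le1/2$. Let $Z$ be uniform on $[0,1]$ and $\psi(z)=-z$. With probability $\lambda_+$, the copy $Z'$ is a very small symmetric perturbation of $Z$. Otherwise $(Z,Z')$ has density $1-H'(z)H'(z')$, up to a slight smoothing. The graph of $H$ leaves the origin along a tangent to the hyperbola $\sqrt{(z-\beta)^2+c^2}$, follows the hyperbola until $z=s$, and returns linearly to zero at $z=1$. The quantity \eqref{eq:energy} is $\int_0^1(H')^2$.
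\end{remark}

\begin{remark}[Corrected $p$-values and two-sided intervals]
Theorem~\ref{thm:exact} shows that $L(p_B)$ is a valid $p$-value for every $B$. Applied to $\psi$ and $-\psi$, it also gives
\[
\PP\bigl(W_{(i)}\le W\le W_{(B+1-j)}\bigr)\ge1-L\Bigl(\frac i{B+1}\Bigr)-L\Bigl(\frac j{B+1}\Bigr).
\]
\end{remark}

The following simpler bound is convenient in applications. It is proved in Section~\ref{app:simple}.

\begin{prop}\label{prop:simple}
If $(Z,Z')\in\mathcal R(\lambda,\lambda)$, then $\PP(p_B\le\alpha)\le\alpha+(3\alpha\lambda^2)^{1/3}+\frac94\lambda$ for all $\psi$, $B$ and $\alpha$.
\end{prop}

We now fix the number of replicates. Let $\Delta_{\mathcal R}(B,j,\lambda)$ be the supremum of
\[
\PP\bigl(W>W_{(B+1-j)}\bigr)-\frac j{B+1}
\]
over all $\psi$ and all pairs in $\mathcal R(\lambda,\lambda)$. Define $\Delta_{\mathcal A}(B,j,\lambda)$ in the same way with $\mathcal A(\lambda)$.

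\begin{theorem}\label{thm:finite}
Let $g$ be the $\mathrm{Beta}(j,B+1-j)$ density and let $v_0$ be a mode of $g$. Then
\begin{equation}\label{eq:finite}
\Delta_{\mathcal R}(B,j,\lambda)\le\lambda\sqrt{v_0(1-v_0)}\,\|g-1\|_2+\frac\lambda2+\lambda^{4/3}\|g\|_\infty.
\end{equation}
If $B\to\infty$, $\lambda\to0$ and $j/(B+1)\to\alpha\in(0,1)$, then
\[
\Delta_{\mathcal R}(B,j,\lambda)\sim\begin{cases}
\lambda\bigl(B\alpha(1-\alpha)/(4\pi)\bigr)^{1/4}&\text{if }B\lambda^{4/3}\to0,\\[1ex]
\bigl(3\alpha(1-\alpha)\lambda^2\bigr)^{1/3}&\text{if }B\lambda^{4/3}\to\infty.
\end{cases}
\]
If instead $B\lambda^{4/3}$ has a finite positive limit, then $\Delta_{\mathcal R}$ has exact order $\lambda^{2/3}$.
\end{theorem}

\citet{PK} stress that a fixed number of replicates suffices for asymptotic validity. Theorem~\ref{thm:finite} shows that in the present setting a fixed number also has a smaller worst-case error, $O(\lambda)$ against $\lambda^{2/3}$. The proof is in Section~\ref{app:finite}. The last theorem drops exchangeability.

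\begin{theorem}\label{thm:nonrev}
\begin{enumerate}[label=(\roman*)]
\item If $(Z,Z')\in\mathcal A(\lambda)$, then $\PP(p_B\le\alpha)\le\alpha+\frac65\lambda^{2/3}$ for all $\psi$, $B$ and $\alpha$.
\item For fixed $1\le j\le B<\infty$,
\[
\Delta_{\mathcal A}(B,j,\lambda)\sim\frac\lambda\pi\log\frac1\lambda\qquad\text{as }\lambda\to0.
\]
\item For fixed $\alpha\in(0,1/2)$, the supremum of $\PP(p_\infty\le\alpha)-\alpha$ over $\mathcal A(\lambda)$ and $\psi$ is asymptotic to $(3\alpha(1-\alpha)\lambda^2)^{1/3}$ as $\lambda\to0$.
\end{enumerate}
\end{theorem}

The constant in (ii) depends on neither $B$ nor $j$. In particular, among identically distributed real variables with maximal correlation at most $\lambda$,
\[
\inf\PP(X\le X')=\frac12-\frac{1+o(1)}{\pi}\,\lambda\log\frac1\lambda.
\]
The proof, in Section~\ref{app:nonrev}, uses Fourier smoothing in the manner of \citet{ET}. The logarithm is the one familiar from triangular truncation \citep{KP} and from the maximum acyclic subgraph problem \citep{CMM}.

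\section{Applications}\label{sec:app}
Each corollary below holds for every statistic and involves only the spectrum of the sampling scheme. The proofs are in Section~\ref{app:cor}.

\subsection{Markov chain tests}
Suppose the null law of $Z$ is stationary for a Markov kernel. Generate each $Z_b$ by an independent run of $t$ steps started at $Z$, and reject when $p_B\le\alpha$. Let $\mu<1$ be the norm of the kernel on mean-zero square integrable functions.

\begin{corollary}\label{cor:mcmc}
For every $B$ and $\psi$, the level of this test is at most $\alpha+\frac65\mu^{2t/3}$. If the kernel is reversible, the level is at most $L(\alpha)$, with $\lambda_+=\mu^t$ and with $\lambda_-=0$ for even $t$, $\lambda_-=\mu^t$ for odd $t$. In the reversible case the level is also at most $(1+\epsilon)\alpha$, for $0<\epsilon\le1$, as soon as
\[
t\ge\frac1{1-\mu}\log\frac5{\alpha\epsilon^{3/2}}.
\]
\end{corollary}

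The required number of relaxation times depends only on $\alpha$ and $\epsilon$, and the chain need not have mixed in total variation. For instance, the pair \eqref{eq:gauss} lies in $\mathcal R(0,\rho)$ by Mehler's formula. With $\rho=0.01$, a nominal $5\%$ test has level at most about $6.4\%$, for every statistic and every dimension.

\subsection{Permutation testing}
Let $X=(X_1,\ldots,X_m)$ be exchangeable, write $X_\sigma=(X_{\sigma(1)},\ldots,X_{\sigma(m)})$, and let $G$ be a nonempty set of permutations. Put $W=T(X)$ and $W_b=T(X_{\sigma_b})$, with $\sigma_1,\ldots,\sigma_B$ IID uniform on $G$. Here $B=\infty$ means enumerating $G$. If $G$ is not a subgroup, the test can be invalid. \citet{RBCT} repair it with an auxiliary random permutation, and \citet[Corollary~4]{PK} assume that the statistics $T(X_\sigma)$, $\sigma\in G$, are exchangeable. The following bound concerns the unmodified test and needs no condition on $T$.

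\begin{corollary}\label{cor:perm}
Let $G$ be closed under inversion. Suppose the nontrivial eigenvalues of the random walk with uniform steps in $G$, on the subgroup generated by $G$, lie in $[-\lambda_-,\lambda_+]$. Then $\PP(p_B\le\alpha)\le L(\alpha)$ for all $T$, $B$ and $\alpha$.
\end{corollary}

For a subgroup, $\lambda_-=\lambda_+=0$ and the classical guarantee is recovered.

\subsection{Degenerate subgraphs}
A graph is $k$-degenerate if its vertices can be ordered so that each has at most $k$ earlier neighbours.

\begin{corollary}\label{cor:graph}
Consider a $d$-regular graph on $n$ vertices whose adjacency eigenvalues on the orthogonal complement of the constants lie in $[-d\lambda_-,d\lambda_+]$. For $0\le k\le d$, every induced $k$-degenerate subgraph has at most $nL(k/d)$ vertices.
\end{corollary}

The case $k=0$ is Hoffman's bound on independent sets \citep[see][]{H21}. The first line of \eqref{eq:L} is the interlacing bound of \citet{H95} for induced subgraphs of average degree at most $2k$. By Proposition~\ref{prop:L}, Corollary~\ref{cor:graph} is strictly stronger whenever $d\lambda_+<2k$.

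\section{Discussion}\label{sec:disc}
When replicates have the right marginal law and are pairwise exchangeable with the data, two eigenvalues determine how far \eqref{eq:iid} can fail. The relevant comparison is between the correlation and the level. A maximal correlation of $0.1$ can double a $5\%$ level even when all correlations $\mathrm{Corr}(f(Z),f(Z'))$ are nonnegative.

Several questions remain. We have not found the exact worst case for a given finite $B$, or the constant when $B$ has order $\lambda^{-4/3}$. We do not claim that Theorem~\ref{thm:exact} is sharp when $L(\alpha)>1/2$, and the two-sided bound is only a union bound. Sharpness refers to the whole class of kernels with the given spectral bounds, so a particular kernel may do better. Finally, an exact counterpart of Theorem~\ref{thm:exact} for $\mathcal A(\lambda)$ is open.

\newpage
\appendix
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
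\renewcommand{\theequation}{E.\arabic{equation}}
\begin{center}\Large\bf Appendix\end{center}

\section{Notation and preliminary facts}\label{app:prelim}
Given $Z$, the number of $b$ with $W_b\ge W$ is $\mathrm{Bin}(B,p_\infty)$. As in \citet{Hall} and \citet{PK}, this reduces finite $B$ to $B=\infty$:
\begin{equation}\label{eq:beta}
\PP\Bigl(p_B\le\frac j{B+1}\Bigr)=\PP(p_\infty\le V),\qquad1\le j\le B.
\end{equation}
Here $V\sim\mathrm{Beta}(j,B+1-j)$ is independent of $Z$ and has mean $j/(B+1)$.

Both classes of pairs are preserved by applying the same map to $Z$ and $Z'$. They are also preserved by passing to $((Z,\xi),(Z',\xi'))$, where $\xi,\xi'$ are IID and independent of $(Z,Z')$. Indeed, averaging a function over $\xi$ leaves the covariances unchanged and does not increase its variance. We may thus assume that $Z$ carries an independent uniform variable $\xi$.

For a real function $T$ of $Z$ with distribution function $F$, define its \emph{rank} by
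\[
U=F(T-)+\xi\{F(T)-F(T-)\},
\]
and define $T',U'$ from $Z'$ in the same way. Then $U$ is uniform on $[0,1]$ and $T=F^{-1}(U)$ almost surely. Hence $U'\le U$ implies $T'\le T$ almost surely.

Let $L_0^2$ be the mean-zero subspace of $L^2[0,1]$. Define the operator $K$ on $L^2_0$ by $\langle Kf_1,f_2\rangle=\EE f_1(U')f_2(U)$. For a pair in $\mathcal R(\lambda_-,\lambda_+)$ it is self-adjoint, with spectrum in $[-\lambda_-,\lambda_+]$. Put $\chi_t=\one_{[0,t]}-t$, so that
\[
\|\chi_t\|_2^2=t(1-t),\qquad\|\chi_t-\chi_v\|_2^2\le|t-v|,\qquad\PP(U\vee U'\le t)=t^2+\langle K\chi_t,\chi_t\rangle.
\]
We write $\chi\otimes\chi$ for the operator $f\mapsto\langle\chi,f\rangle\chi$.

\section{Proof of Proposition~\ref{prop:L}}\label{app:L}
We first construct the extremal function and the weight that certifies it.

\begin{lemma}\label{lem:path}
Let $0<\beta<s<1$. The minimum in \eqref{eq:energy} is attained at a unique $c$, and $c^2<\beta(s-\beta)$. There are a Lipschitz function $H$ on $[0,1]$ with $H(0)=H(1)=0$, and a nonnegative nondecreasing Lipschitz function $a$ on $[0,s]$, such that $f=H'$ has the following properties.
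\begin{enumerate}[label=(\alph*)]
\item $\|f\|_2^2=\mathcal E(\beta,s)$.
\item On $(0,s)$, $f$ is continuous, $0<f<1$, and $H(u)f(u)\ge u-\beta$, with equality wherever $a(u)>0$. On $(s,1)$, $f=-H(s)/(1-s)$. Also $H(s)>s-\beta$.
\item As a measure on $(0,1)$, $df$ has density $Ha'$ on $(0,s)$, an atom $-a(s)H(s)$ at $s$, and no other mass.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\delta=s-\beta$, $\theta_0=\arctan(c/\beta)$ and $\theta_1=\arctan(\delta/c)$. The expression minimized in \eqref{eq:energy} is
\[
E(c)=\delta+\frac{\delta^2+c^2}{1-s}-c(\theta_1-\theta_0).
\]
It is strictly convex in $c$, because $x\arctan x$ is strictly convex. Its derivative is
\[
E'(c)=\frac{2c}{1-s}-(\theta_1-\theta_0)+\sin\theta_1\cos\theta_1+\sin\theta_0\cos\theta_0.
\]
We have $E'(0+)=-\pi/2$. At $c=\sqrt{\beta\delta}$ we have $\theta_0=\theta_1$, so $E'>0$ there. This proves the first claim. From now on $c$ is the minimizer.

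Let $u_0=\beta+c^2/\beta$, which is less than $s$. Set $H(u)=\sqrt{(u-\beta)^2+c^2}$ on $[u_0,s]$, and extend $H$ linearly to $H(0)=0$ and $H(1)=0$. Since $H(u_0)^2=u_0(u_0-\beta)$, the two slopes at $u_0$ agree. On $[u_0,s)$ we have $Hf=u-\beta$ and $0<f<1$. On $[0,u_0]$ the function $u-Hf=(1-f^2)u$ increases to $\beta$. Define
\[
a(u)=0\ \text{ on }[0,u_0],\qquad a(u)=\int_{u_0}^u\frac{c^2}{H^4}\ \text{ on }[u_0,s].
\]
Then (b) holds. The integrals of $f^2$ over $[0,u_0]$, $[u_0,s]$ and $[s,1]$ are
\[
u_0-\beta,\qquad s-u_0-c(\theta_1-\theta_0),\qquad\frac{\delta^2+c^2}{1-s}.
\]
Their sum is $E(c)$, which gives (a).

On $(u_0,s)$ we have $f'=c^2/H^3=Ha'$. The substitution $u-\beta=c\tan\theta$ and the equation $E'(c)=0$ give
\[
a(s)=\frac{\theta_1-\theta_0+\sin\theta_1\cos\theta_1-\sin\theta_0\cos\theta_0}{2c}=\frac1{1-s}+\frac\delta{H(s)^2}.
\]
The jump of $f$ at $s$ is therefore $-H(s)/(1-s)-\delta/H(s)=-a(s)H(s)$. This proves (c).
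\end{proof}

\paragraph{Part (i).} Cauchy--Schwarz on $[0,s]$ and $[s,1]$ gives $\|f\|_2^2\ge H(s)^2/\{s(1-s)\}$. Together with the limit $c\downarrow0$ in \eqref{eq:energy}, this yields
\begin{equation}\label{eq:sandwich}
\frac{(s-\beta)^2}{s(1-s)}\le\mathcal E(\beta,s)\le s-\beta+\frac{(s-\beta)^2}{1-s}.
\end{equation}
The function $(c,y)\mapsto c\arctan(c/y)$ is the perspective of $x\arctan x$, so it is jointly convex. The quadratic-over-linear term in \eqref{eq:energy} is also jointly convex. Minimizing over $c$ shows that $\mathcal E$ is jointly convex in $(\beta,s)$.

By \eqref{eq:sandwich}, $\mathcal E(\beta,\cdot)$ is positive, tends to $0$ at $\beta$, and tends to $\infty$ at $1$. Being convex, it is continuous and strictly increasing. So the root $s$ exists and is unique. It is a concave function of $\beta$, because $\{\mathcal E\le\kappa\}$ is a convex set. It lies in $(\beta,1)$, so it tends to $1$ as $\beta\to1$, and it is therefore nondecreasing.

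At the root, \eqref{eq:sandwich} gives $(s-2\beta)/(1-s)<\kappa\le s/(1-s)$, that is,
\[
\frac\kappa{1+\kappa}\le s<\frac{2\beta+\kappa}{1+\kappa}=\frac{2\alpha+\lambda_-}{1+\lambda_-}.
\]
Thus the middle branch of $L$ starts where the first branch ends and stays below its linear continuation. The three branches join into a continuous, nondecreasing, concave function. If $\lambda_+=1$, the middle branch is absent and the claims are immediate.

\paragraph{Part (ii).} We have $\kappa\sim2\bar\lambda$ and $\beta=\alpha+O(\bar\lambda)$. By \eqref{eq:sandwich}, $\delta=L(\alpha)-\beta\to0$. Write $E(c)$ as a sum of three nonnegative terms:
\[
E(c)=\Bigl(\delta-c\arctan\frac\delta c\Bigr)+c\arctan\frac c\beta+\frac{\delta^2+c^2}{1-s}.
\]
Whenever $c\to0$ and $\delta/c\to0$,
\begin{equation}\label{eq:approx}
E(c)\sim\frac{\delta^3}{3c^2}+\frac{c^2}{\alpha(1-\alpha)}.
\end{equation}
The right side has minimum $2\sqrt{\delta^3/\{3\alpha(1-\alpha)\}}$, attained at $c$ of order $\delta^{3/4}$. In particular $\mathcal E=o(\delta)$. The first term of $E$ then forces $\delta/c\to0$ at the true minimizer, and $c\to0$ there by Lemma~\ref{lem:path}. So \eqref{eq:approx} applies to it, and $\kappa\sim2\sqrt{\delta^3/\{3\alpha(1-\alpha)\}}$. Solving for $\delta$ proves (ii). \qed

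\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}
The independent case is classical, so assume $\lambda_-+\lambda_+>0$.

\paragraph{A family of inequalities.} Let $S=\{z:p_\infty(z)\le\alpha\}$ and $\bar s=\PP(Z\in S)$, and assume $\bar s>0$. Let $U$ be the rank of the function equal to $-\arctan\psi$ on $S$ and to $2$ off $S$. Almost surely, $Z\in S$ if and only if $U\le\bar s$. On this event $U'\le U$ implies $\psi(Z')\ge\psi(Z)$. Hence $\PP(U'\le U\mid Z)\le\alpha$ on $\{U\le\bar s\}$.

Take $s\le\bar s$ and a nonnegative nondecreasing Lipschitz function $a$ on $[0,s]$, extended by zero beyond $s$. By exchangeability,
\[
\EE\,a(U\vee U')\le2\,\EE\bigl[a(U)\one\{U'\le U\}\bigr]\le2\alpha\int_0^sa.
\]
Define the self-adjoint trace class operator
\[
M=a(s)\,\chi_s\otimes\chi_s-\int_0^s\chi_t\otimes\chi_t\,a'(t)\,dt.
\]
Since $a(x)=a(s)\one\{x\le s\}-\int_0^s\one\{x\le t\}a'(t)\,dt$, we have
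\[
\EE\,a(U\vee U')=2\int_0^su\,a(u)\,du+\tr(KM).
\]
Therefore
\begin{equation}\label{eq:dual}
2\int_0^sa(u)(u-\alpha)\,du+\tr(KM)\le0.
\end{equation}

\paragraph{The upper bound for $B=\infty$.} With $s=\bar s$ and $a=1$, inequality \eqref{eq:dual} gives $\bar s^2-2\alpha\bar s-\lambda_-\bar s(1-\bar s)\le0$. This is the first branch of \eqref{eq:L}. The third branch is trivial.

For the middle branch we may assume $\bar s>\beta$. Take any $s\in(\beta,\bar s)$ and let $H,f,a$ be as in Lemma~\ref{lem:path}. Then $f\in L_0^2$ and $\langle\chi_t,f\rangle=H(t)$. By part (c) of the lemma,
\[
Mf=-\int_{(0,1)}\chi_t\,df(t)=f.
\]
The last equality holds because $\int\one\{u\le t\}\,df(t)=f(1-)-f(u)$ for almost every $u$, while $\int t\,df(t)=f(1-)$.

The operator $M$ is a rank-one operator minus a positive semidefinite one. It therefore has at most one positive eigenvalue, counted with multiplicity, and we have just shown that this eigenvalue is $1$. Computing the trace in an eigenbasis of $M$ gives
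\[
\tr(KM)\ge-\lambda_-+\lambda_+(\tr M-1).
\]
Integration by parts gives $\tr M=\int_0^sa(u)(1-2u)\,du$. Substituting in \eqref{eq:dual} and using the definition of $\beta$, we obtain
\[
2(1-\lambda_+)\int_0^sa(u)(u-\beta)\,du\le\lambda_++\lambda_-.
\]
By parts (b) and (a) of the lemma,
\[
2\int_0^sa(u)(u-\beta)\,du=\int_0^sa\,(H^2)'=a(s)H(s)^2-\int_0^sa'H^2=\langle Mf,f\rangle=\mathcal E(\beta,s).
\]
So $\mathcal E(\beta,s)\le\kappa$, which means $s\le L(\alpha)$. Letting $s\uparrow\bar s$ gives $\bar s\le L(\alpha)$.

\paragraph{The upper bound for finite $B$.} Let $j=\lfloor\alpha(B+1)\rfloor$. The cases $j=0$ and $j=B+1$ are trivial. Otherwise \eqref{eq:beta}, Proposition~\ref{prop:L}(i) and Jensen's inequality give
\[
\PP(p_B\le\alpha)\le\EE L(V)\le L\Bigl(\frac j{B+1}\Bigr)\le L(\alpha).
\]

\paragraph{Sharpness.} Fix $\alpha'\in(0,\alpha)$. Put $s=L(\alpha')\le1/2$ and $\ell=\min\{\lambda_+,2\alpha'\}$. If $\alpha'>\lambda_+/2$, take $H$ from Lemma~\ref{lem:path}, with $\beta$ computed from $\alpha'$. Otherwise take $H(u)=\min\{u,\,s(1-u)/(1-s)\}$. In both cases $H(s)\le s\le1-s$, and $f=H'$ satisfies
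\begin{equation}\label{eq:primal}
|f|\le1,\qquad(1-\ell)\|f\|_2^2=\ell+\lambda_-,\qquad\frac\ell2+(1-\ell)\{u-H(u)f(u)\}\le\alpha'\ \text{ on }(0,s).
\end{equation}
With probability $\ell$, let $X=X'$ be uniform on $[0,1]$. With probability $1-\ell$, let $(X,X')$ have the density $1-f(x)f(x')$. This pair is exchangeable with uniform marginals. For $y\in L^2_0$,
\[
\EE\,y(X)y(X')=\ell\|y\|_2^2-(1-\ell)\langle f,y\rangle^2\in\bigl[-\lambda_-\|y\|_2^2,\ \lambda_+\|y\|_2^2\bigr].
\]
Let $Z=X+h\xi$ and $Z'=X'+h\xi'$ modulo one, with $\xi,\xi'$ independent and uniform on $[-1,1]$. By Section~\ref{app:prelim}, $(Z,Z')\in\mathcal R(\lambda_-,\lambda_+)$.

In each component of the mixture $Z$ is uniform. In the first component $(\xi,\xi')$ is independent of $Z$. Let $f_h(z)$ be the average of $f$ over $[z-h,z+h]$ modulo one, and take $\psi(z)=-z$. Then
\[
p_\infty(z)=\frac\ell2+(1-\ell)\Bigl\{z-f_h(z)\int_0^zf_h\Bigr\},\qquad2h<z<1-2h.
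\]
For each $z\in(0,s)$ the limit as $h\to0$ is at most $\alpha'$, by \eqref{eq:primal}. Fatou's lemma gives $\liminf_{h\to0}\PP(p_\infty<\alpha)\ge L(\alpha')$. For fixed $h$ we have $p_B\to p_\infty$ almost surely, so $\liminf_B\PP(p_B\le\alpha)\ge\PP(p_\infty<\alpha)$. Letting $\alpha'\uparrow\alpha$ proves both sharpness claims. \qed

\section{Proof of Proposition~\ref{prop:simple}}\label{app:simple}
The bound is concave and increasing in $\alpha$, so by \eqref{eq:beta} it suffices to treat $B=\infty$. Suppose $\delta=\bar s-\alpha>0$. Apply \eqref{eq:dual} with $s=\bar s$ and $a(u)=(u-\alpha)_+$ on $[0,s]$. With $\zeta_t=\chi_t-\chi_\alpha$, we have $\delta\zeta_s-\int_\alpha^s\zeta_t\,dt=a-\int a$. Hence
\[
\tr(KM)=2\Bigl\langle K\chi_\alpha,\,a-\int a\Bigr\rangle+\delta\langle K\zeta_s,\zeta_s\rangle-\int_\alpha^s\langle K\zeta_t,\zeta_t\rangle\,dt.
\]
Since $\|K\|\le\lambda$, inequality \eqref{eq:dual} gives $\frac23\delta^3\le2\lambda\sqrt{\alpha\delta^3/3}+\frac32\lambda\delta^2$. This says $\delta^{1/2}(\delta-\frac94\lambda)\le\lambda\sqrt{3\alpha}$. Therefore $(\delta-\frac94\lambda)_+^{3/2}\le\lambda\sqrt{3\alpha}$. \qed

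\section{Proof of Theorem~\ref{thm:finite}}\label{app:finite}
We begin with estimates that hold throughout $\mathcal A(\lambda)$. Let $U$ be the rank of $-\psi$, and put
\[
r=\PP(U'<U\mid Z)+\tfrac12\PP(U'=U\mid Z),\qquad D_v=\PP(U'\le v\mid Z)-v.
\]
Then $r\le p_\infty$. The bound on the maximal correlation gives
\begin{equation}\label{eq:D}
\EE D_v^2\le\lambda^2v(1-v),\qquad\EE(D_v-D_t)^2\le\lambda^2|v-t|.
\end{equation}
By the definition of $r$,
\begin{equation}\label{eq:mono}
r\ge v+D_v\ \text{ on }\{U>v\},\qquad r\le v+D_v\ \text{ on }\{U\le v\}.
\end{equation}
For $\eta>0$, Chebyshev's inequality for $D_{v+\eta}$ and $D_{v-\eta}$ now gives
\begin{equation}\label{eq:cheb}
\PP(r\le v,\ U>v+\eta)\le\frac{\lambda^2}{4\eta^2},\qquad\PP(r>v,\ U\le v-\eta)\le\frac{\lambda^2}{4\eta^2}.
\end{equation}
Let $S_v=\{r\le v\}$ and $A_v=\{U\le v\}$, regarded as sets of values of $Z$. Taking $\eta^3=\lambda^2/2$, we get
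\begin{equation}\label{eq:symdiff}
\max\{\PP(S_v\setminus A_v),\ \PP(A_v\setminus S_v)\}\le\eta+\frac{\lambda^2}{4\eta^2}\le\frac65\lambda^{2/3}.
\end{equation}

\paragraph{Proof of \eqref{eq:finite}.} Now assume exchangeability, and write $q(S)=\Cov(\one_S(Z),\one_S(Z'))$. For every set $S$,
\[
\EE[r\one_S]\ge\tfrac12\PP(Z\in S,\,Z'\in S)=\tfrac12\{\PP(S)^2+q(S)\},
\]
with equality for $S=A_v$. Define
\[
I(v)=\int_0^v\{\PP(r\le t)-t\}\,dt=\EE(v-r)_+-\frac{v^2}2.
\]
Since $\EE[(v-r)\one_{A_v}]\le\EE(v-r)_+=\EE[(v-r)\one_{S_v}]$, we obtain
\[
-\tfrac12q(A_v)\le I(v)\le-\tfrac12q(S_v)-\tfrac12\{\PP(S_v)-v\}^2.
\]
The difference $q(A_v)-q(S_v)$ is the covariance of $(\one_{A_v}+\one_{S_v})(Z)$ and $(\one_{A_v}-\one_{S_v})(Z')$. By \eqref{eq:symdiff} it is at most $\lambda(\frac{12}5\lambda^{2/3})^{1/2}\le2\lambda^{4/3}$. Hence
\[
0\le I(v)+\tfrac12q(A_v)\le\lambda^{4/3}.
\]

Extend $g$ by zero outside $[0,1]$. By unimodality, the signed measure $dg$ has total mass zero, its negative part has mass $\|g\|_\infty$, and $\int|v-v_0|\,|dg|=1$. Also $I(0)=I(1)=0$, because $\EE r=1/2$. By \eqref{eq:beta}, the excess probability is at most
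\[
\int_0^1g\,I'=-\int I\,dg\le\frac12\int\langle K\chi_v,\chi_v\rangle\,dg(v)+\lambda^{4/3}\|g\|_\infty.
\]
Put $\zeta_v=\chi_v-\chi_{v_0}$. Then $\int\zeta_v\,dg(v)=1-g$, so the first term on the right equals
\[
\langle K\chi_{v_0},1-g\rangle+\frac12\int\langle K\zeta_v,\zeta_v\rangle\,dg(v)\le\lambda\sqrt{v_0(1-v_0)}\,\|g-1\|_2+\frac\lambda2.
\]

\paragraph{Asymptotic upper bounds.} Put $\gamma=j/(B+1)$, $\tau=\lambda\sqrt{\gamma(1-\gamma)}$ and $\sigma^2=\Var V\sim\alpha(1-\alpha)/B$. By Stirling's formula and unimodality, the density of $(V-\gamma)/\sigma$ converges uniformly to the standard normal density $\phi$. Thus $\|g\|_2\sim(4\pi)^{-1/4}\sigma^{-1/2}$ and $\|g\|_\infty=O(\sqrt B)$.

If $B\lambda^{4/3}\to0$, the first term of \eqref{eq:finite} dominates and gives the stated upper bound. In the other two cases the upper bound follows from Theorem~\ref{thm:exact} and Proposition~\ref{prop:L}(ii).

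\paragraph{Asymptotic lower bounds.} Fix a bounded, compactly supported $w\ge0$ on $\mathbb R$ with $\|w\|_2<1$. Take $h=\tau^{2/3}$ if $B\lambda^{4/3}\to\infty$, and $h=\sigma$ in the other two cases. Then $h\to0$ and $\lambda h^{-1/2}\to0$. Define two elements of $L^2_0$ by
\[
y=\frac{\chi_\gamma}{\|\chi_\gamma\|_2},\qquad f(u)=h^{-1/2}w\Bigl(\frac{u-\gamma}h\Bigr)-h^{1/2}\int w.
\]
Let $(Z,Z')$ have the density $1-\lambda\{y(u)f(u')+f(u)y(u')\}$, which is eventually positive. The maximal correlation is at most $\lambda(\|f\|_2+|\langle y,f\rangle|)\le\lambda(\|w\|_2+O(\sqrt h))$. So the pair eventually lies in $\mathcal R(\lambda,\lambda)$.

Take $\psi(u)=-u$. We have $\int_0^uf=O(\sqrt h)$ everywhere, and $\int_0^uy=\sqrt{\gamma(1-\gamma)}+O(h)$ when $u-\gamma=O(h)$. Therefore, for some $\epsilon=O(\lambda\sqrt h)$ and all $u$,
\[
p_\infty(u)\le u+\epsilon-\tau h^{-1/2}w\Bigl(\frac{u-\gamma}h\Bigr).
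\]
Put $Y=(V-\gamma-\epsilon)/h$ and $\vartheta=\tau h^{-3/2}$, and note that $\epsilon/h\to0$. By \eqref{eq:beta},
\[
\Delta_{\mathcal R}\ge-\epsilon+h\int\PP\bigl(x-\vartheta w(x)\le Y<x\bigr)\,dx.
\]
The term $\epsilon$ is negligible in each of the three cases.
\begin{itemize}
\item If $B\lambda^{4/3}\to0$, then $\vartheta\to0$ and the density of $Y$ converges uniformly to $\phi$. The bound is $\tau\sigma^{-1/2}\{\int w\phi+o(1)\}$. The supremum of $\int w\phi$ over $w$ is $\|\phi\|_2=(4\pi)^{-1/4}$.
\item If $B\lambda^{4/3}$ has a finite positive limit, so does $\vartheta$. Any nonzero $w$ gives a bound of order $\sigma$, which is of order $\lambda^{2/3}$.
\item If $B\lambda^{4/3}\to\infty$, then $\vartheta=1$ and $Y\to0$ in probability. For $0<x_1<3^{1/3}$ take $w(x)=(1+\eta)x\one_{[0,x_1]}(x)$, with $\eta>0$ so small that $\|w\|_2<1$. The bound is $\{x_1+o(1)\}\tau^{2/3}$. Let $x_1\uparrow3^{1/3}$. \qed
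\end{itemize}

\section{Proof of Theorem~\ref{thm:nonrev}}\label{app:nonrev}
We use $U$, $r$ and $D_v$ from Section~\ref{app:finite}.

\paragraph{Part (i).} By \eqref{eq:symdiff}, $\PP(p_\infty\le v)\le\PP(S_v)\le v+\frac65\lambda^{2/3}$. For finite $B$, average over $V$ using \eqref{eq:beta}.

\paragraph{Part (ii), upper bound.} Implied constants may depend on $B$. Let $n=\lceil\lambda^{-2/3}\rceil$. By \eqref{eq:mono}, $|r-U|\le1/n+\max_{i\le n}|D_{i/n}|$. So \eqref{eq:D} gives $\EE(r-U)^2=O(\lambda^{4/3})$.

The function $Q(x)=\PP(V\ge x)$ is a polynomial on $[0,1]$ with $Q'=-g$. Write $\EE_0$ for expectation with $U,U'$ independent. By Taylor's formula, the excess probability is at most
\begin{equation}\label{eq:taylor}
\begin{split}
\EE[Q(r)-Q(U)]&=\EE[g(U)(U-r)]+O(\lambda^{4/3})\\
&\le(\EE_0-\EE)\bigl[g(U)\one\{U'<U\}\bigr]+O(\lambda^{4/3}).
\end{split}
\end{equation}
Partition $[0,1]$ into $N\ge4$ equal intervals $J$. On a product of two different intervals, the integrand is a function of $U$ times a function of $U'$. These products contribute at most $N^2\lambda\|g\|_\infty$ in total.

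For the diagonal blocks, assume $\lambda<1/4$. Let $\Theta$ be the continuous $1$-periodic function that equals $0$ on $[-\frac12,0]$, equals $1$ on $[\lambda,\frac14]$, and is linear on $[0,\lambda]$ and $[\frac14,\frac12]$. Its Fourier coefficients satisfy, for $k\ne0$,
\[
|\widehat\Theta(k)|\le\frac1{2\pi|k|}\left(\min\Bigl\{1,\frac1{\pi|k|\lambda}\Bigr\}+\frac4{\pi|k|}\right).
\]
Hence $\sum_k|\widehat\Theta(k)|\le\pi^{-1}\log(1/\lambda)+O(1)$.

On $J\times J$ we have $\one\{U'<U\}\ge\Theta(U-U')$, with equality unless $0<U-U'<\lambda$. Replacing the indicator by $\Theta(U-U')$ on all diagonal blocks therefore costs at most $\lambda$ in \eqref{eq:taylor}. The covariance bound extends to complex functions, because a real operator and its complexification have the same norm. For each $k$ it gives
\[
\Bigl|(\EE_0-\EE)\bigl[g(U)\one_J(U)\one_J(U')e^{2\pi ik(U-U')}\bigr]\Bigr|\le\lambda\|g\one_J\|_2\,|J|^{1/2}.
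\]
Summing over $k$ and $J$, we find
\[
\limsup_{\lambda\to0}\frac{\Delta_{\mathcal A}(B,j,\lambda)}{\lambda\log(1/\lambda)}\le\frac1\pi\sum_J\|g\one_J\|_2\,|J|^{1/2}.
\]
As $N\to\infty$, the sum tends to $\int g=1$.

\paragraph{Part (ii), lower bound.} Let $n=\lfloor1/(2\lambda)\rfloor$, and let $(Z,Z')$ have the nonnegative density
\[
1-2\lambda\sum_{k=1}^n\sin\bigl(2\pi k(u-u')\bigr)\quad\text{on }[0,1]^2.
\]
This is a convolution kernel whose nonconstant Fourier multipliers have modulus $\lambda$ or $0$. So the pair lies in $\mathcal A(\lambda)$. For $\psi(u)=-u$,
\[
r=p_\infty(u)=u-\frac\lambda\pi\sum_{k=1}^n\frac{1-\cos2\pi ku}k.
\]
Since $\int_0^1g(u)\cos(2\pi ku)\,du=O(1/k)$, the first line of \eqref{eq:taylor} shows that the excess equals $\pi^{-1}\lambda\log(1/\lambda)+O(\lambda)$.

\paragraph{Part (iii).} The lower bound follows from Theorem~\ref{thm:exact} and Proposition~\ref{prop:L}(ii). For the upper bound, put $h=\lambda^{2/3}$, fix an integer $N$, and let $v_i=\alpha+ih/N$ for $0\le i\le N^2$. By \eqref{eq:cheb} and \eqref{eq:D},
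\[
\PP(r\le\alpha,\ U>\alpha+Nh)\le\frac h{4N^2},\qquad\PP\Bigl(\max_i|D_{v_i}-D_\alpha|>\frac hN\Bigr)\le N^5h^2.
\]
Let $C$ be the part of $\{r\le\alpha<U\}$ outside these two events. On $C$, inequality \eqref{eq:mono} at the last grid point below $U$ gives $\alpha\ge U+D_\alpha-2h/N$. Since $U$ is uniform and exceeds $\alpha$ on $C$,
\[
\lambda^2\alpha(1-\alpha)\ge\EE\Bigl[\Bigl(U-\alpha-\frac{2h}N\Bigr)_+^2\one_C\Bigr]\ge\frac13\Bigl(\PP(C)-\frac{2h}N\Bigr)_+^3.
\]
Consequently
\[
\PP(p_\infty\le\alpha)-\alpha\le h\Bigl\{\bigl(3\alpha(1-\alpha)\bigr)^{1/3}+\frac2N+\frac1{4N^2}+N^5h\Bigr\}.
\]
Let $\lambda\to0$ and then $N\to\infty$. \qed

\section{Proofs of Corollaries~\ref{cor:mcmc}--\ref{cor:graph}}\label{app:cor}
\paragraph{Corollary~\ref{cor:mcmc}.} The $t$-step kernel has norm at most $\mu^t$ on mean-zero functions. In the reversible case it is self-adjoint, and it is positive semidefinite for even $t$. The first two claims follow from Theorems~\ref{thm:nonrev}(i) and~\ref{thm:exact}. The condition on $t$ implies $\mu^t\le\alpha\epsilon^{3/2}/5$. Proposition~\ref{prop:simple} then bounds the excess by $\{(3/25)^{1/3}+9/20\}\epsilon\alpha<\epsilon\alpha$. \qed

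\paragraph{Corollary~\ref{cor:perm}.} Let $Z$ be uniform on the subgroup generated by $G$ and independent of $X$. Replacing $X$ by $X_Z$ does not change the law of $p_B$. Condition on $X$, and put $\psi(z)=T(X_z)$ and $Z'=Z\sigma$, with $\sigma$ uniform on $G$. Since $G$ is closed under inversion, $(Z,Z')$ is exchangeable. It lies in $\mathcal R(\lambda_-,\lambda_+)$ by assumption, so Theorem~\ref{thm:exact} applies. \qed

\paragraph{Corollary~\ref{cor:graph}.} Let $Z$ be a uniform vertex and $Z'$ a uniform neighbour of $Z$. Let $\psi$ be strictly decreasing along a degeneracy order of the subgraph, and smaller still outside it. Then $p_\infty\le k/d$ at every vertex of the subgraph. Apply Theorem~\ref{thm:exact} with $B=\infty$. \qed

\end{document}
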